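\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pie}{\Pi_{\rm exp}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
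\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{\|#1\|_{\oplus}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{argmax}

\title{\textbf{Optimistic MLE under SAIL---A Subquadratic Guarantee\\ and a Superlinear Lower Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SAIL condition of Liu, Netrapalli, Szepesv\'ari and Jin is a structural assumption for model-based reinforcement learning that covers both fully and partially observable problems. It compares the error of a model with a sum $\sum_{i\le m}\sum_{j\le n}|\ip{f_i}{g_j}|$ of $d$-dimensional bilinear terms. Their main theorem shows that Optimistic Maximum Likelihood Estimation (OMLE) learns every such problem from a number of samples that is \emph{quadratic} in $d$. For a single bilinear term, the dependence is linear.

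This paper proves that (1) the same algorithm has sample complexity proportional to $d\cdot\min\{m,n,\sqrt d\}\le d^{3/2}$, up to logarithmic factors, and the normalization assumption in SAIL can be deleted; (2) a linear bound is impossible, since on some SAIL problems \emph{every} algorithm needs a number of samples proportional to $d^{8/7}$. Thus SAIL is polynomially harder than its bilinear special case. For a constant horizon and a single exploration policy, the two bounds agree up to logarithmic factors in the accuracy, the SAIL coefficient and the log-size of the model class. They also agree in $d$ when $\min\{m,n\}$ is bounded. The upper bound carries over to reward-free learning.
\end{abstract}

\tableofcontents

\section{Introduction}

An agent in a large environment cannot try every policy. It has to infer the outcome of untried policies from the few that it has executed. Much of Reinforcement Learning (RL) theory looks for structure that makes this possible. In the \emph{fully observable} setting, the usual structure is bilinear: the error of one hypothesis under the policy of another is an inner product of two vectors in $\R^d$ \citep{jiang,sun,du}. In the \emph{partially observable} setting, the error is naturally a sum of absolute values of many inner products, with one index ranging over histories and the other over futures.

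Liu, Netrapalli, Szepesv\'ari and Jin \citep{omle} isolated this second structure and called it SAIL, for Summation of Absolute values of Independent biLinear functions. It holds for well-conditioned Predictive State Representations (PSRs), observable POMDPs and problems of low witness rank. Their main theorem \citep[Theorem 6.2]{omle} states that $K$ iterations of OMLE satisfy, with high probability,
\begin{equation}\label{eq:old}
\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big)\le \mathrm{poly}(H)\,d\,\Big(B+\kappa\sqrt{\beta EK}\Big)\log^2K .
\end{equation}
Here $H$ is the horizon, $\kappa$ is the SAIL coefficient, $B$ bounds the feature norms, $E$ is the number of exploration policies per iteration, and $\beta$ is essentially the log-size of the model class. The resulting sample complexity is quadratic in $d$. With a single bilinear term it is linear \citep[Theorem 6.4]{omle}. Two difficulties arise in understanding this gap.

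\paragraph{Challenge 1: Using squared errors when there are many features.}
Maximum likelihood controls the sum of the \emph{squares} of past errors. The proof of \eqref{eq:old} first converts this into a bound on their plain sum, and then applies an $\ell_1$ potential lemma. The standard $\ell_2$ lemma would avoid the conversion, but it needs one vector per round. Under SAIL each round has two arbitrarily large families of vectors, and the signs of their inner products can have high rank.

\paragraph{Challenge 2: Deciding whether the extra features have a price.}
All features lie in $\R^d$, so one might expect that about $d$ experiments suffice to predict all the others, as in the bilinear case. To refute this, one needs far more than $d$ experiments that reveal almost nothing about each other, and they must fit into a matrix of rank $d$.

\medskip
For Challenge 1, we prove a potential lemma that works directly with squared errors and lowers $d^2$ to $d^{3/2}$. For Challenge 2, we construct about $d^{8/7}$ such experiments.

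\subsection{Overview of our results}

Let $m$ and $n$ be the numbers of features on the two sides of SAIL, and define
\begin{equation}\label{eq:dstar}
d_\star:=d\cdot\min\{m,n,\sqrt d\}\le d^{3/2}.
\end{equation}

\begin{itemize}
\item We prove that OMLE, with no modification, satisfies
\[
\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big)\le\tO\Big(H^2d+\kappa H^{3/2}\sqrt{d_\star\beta EK}\Big)
\]
(Theorem \ref{thm:main}). So the factor $d$ in the leading term of \eqref{eq:old} becomes $d^{3/4}$ for all $m$ and $n$. The parameter $B$ disappears, and no bound on the feature norms is assumed.

\item We prove that finding an $\eps$-optimal policy under SAIL requires $\Omega(\kappa^2d^{8/7}\log|\Theta|/\eps^2)$ episodes in the worst case, already for $H=2$ and $E=1$ (Theorem \ref{thm:lower}). Here $\Theta$ is the model class. To our knowledge, this is the first separation between the sample complexities of SAIL and of bilinear structure in the same dimension.

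\item We obtain the same improvement of the upper bound for reward-free learning (Theorem \ref{thm:rf}).
\end{itemize}

Table \ref{tab} summarizes the dependence on $d$. We do not determine the exact exponent for unrestricted $m$ and $n$. Our results place it between $8/7$ and $3/2$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Features} & \textbf{Upper bound of \citep{omle}} & \textbf{Our upper bound} & \textbf{Our lower bound}\\ \hline
arbitrary $m,n$ & $d^2$ & $d^{3/2}$ & $d^{8/7}$\\ \hline
$\min\{m,n\}\le s$ & $d^2$ & $d\min\{s,d^{1/2}\}$ & $d\min\{s^{1/2},d^{1/7}\}$\\ \hline
$m=n=1$ & $d$ & $d$ & $d$\\ \hline
\end{tabular}
\caption{The coefficient of $\kappa^2\log|\Theta|/\eps^2$ in the sample complexity under SAIL, for constant $H$ and $E$ and up to logarithmic factors.}
\label{tab}
\end{table}

\subsection{Technical contribution}

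\begin{itemize}
\item \textbf{A potential lemma based on fourth powers.} We encode all $K$ rounds in one block matrix $T$ of rank at most $d$. The current errors are the traces of its diagonal blocks, and the past errors control its strictly upper triangular part $L$. We build a Euclidean norm in which the \emph{square} $L^2$ has small Frobenius norm, whatever the number of features. Evaluating one determinant in two ways then gives the exponent $3/4$. See Appendix \ref{app:potential}.

\item \textbf{A low-rank matrix with many heavy diagonal blocks.} We construct a matrix of rank at most $2q^7$ with $q^8$ dense diagonal blocks and very sparse off-diagonal blocks. It is a sum of two low-rank matrices, built from quadratic phases in characteristic two, whose heavy off-diagonal parts largely cancel. See Appendix \ref{app:matrix}.
\end{itemize}

\subsection{Related works}

\paragraph{OMLE and SAIL.}
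OMLE was introduced for weakly revealing POMDPs in \citep{scary}, and extended to SAIL in \citep{omle}, which is the closest work to ours. We take the algorithm, the condition and the reduction from values to total variation from these papers. Later applications use the bounds of \citep{omle} as they stand. For example, \citep{kausik} carries the parameter $d^2$ into learning from human feedback, and \citep{lumbreras} applies the $\ell_1$ potential lemma to quantum processes. We know of no earlier improvement of \eqref{eq:old} under SAIL alone.

\paragraph{Linear rates under stronger assumptions.}
Chen, Bai and Mei \citep{bstable} learn B-stable PSRs, which include well-conditioned PSRs, with sample complexity linear in the rank. The generalized eluder coefficient \citep{gec} and decouplable representations \citep{unified} also cover such PSRs. The $\ell_2$ eluder argument of \citep{bstable} needs a bound on the \emph{second moment} of the error over histories, whereas SAIL bounds only the square of its first moment. For PSRs their dependence on the rank remains better than ours. It was observed in \citep{omle} that their technique does not directly extend to SAIL. Theorem \ref{thm:lower} shows that no technique can give a linear rate there.

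\paragraph{Lower bounds.}
Lower bounds for revealing POMDPs, in terms of the numbers of states, actions and observations, appear in \citep{scary,lower}. Like \citep{lower}, we control a mixture of alternatives by a second moment calculation, following Ingster \citep{ingster}. The new ingredient in our lower bound is the matrix that determines the power of $d$.

\paragraph{Tools from other areas.}
Our Euclidean norm is modeled on Pietsch's factorization of $2$-summing operators and its use in eigenvalue estimates, and Lemma \ref{lem:det} is a variant of Carleman's determinant inequality \citep[see][]{konig}. Collapsing a family of vectors by a choice of signs appears in \citep[Lemma G.1]{omle}. We combine this idea with Khintchine's inequality. The cancellation in our matrix is inspired by the low-rank matrices without short cycles of Codenotti, Pudl\'ak and Resta \citep{cpr}. The vectors used to build it are real stabilizer states, of the kind studied in \citep{ccks}.

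\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\one[\cdot]$ for an indicator, and $\TV$ for total variation distance. Logarithms are natural, and $\tO$ hides logarithmic factors.

\subsection{Sequential decision making}

An episode has $H$ steps. At step $h$ the agent sees an observation $o_h$, earns a known reward $R_h(o_h)\in[0,1]$, and picks an action $a_h$ from a finite set. The law of $o_h$ may depend on the whole past, and so may the agent's policy $\pi$. Under a model $\theta$, the trajectory $\tau=(o_1,a_1,\dots,o_H,a_H)$ has density
\[
\P^\pi_\theta(\tau)=\Pb_\theta(\tau)\,\pi(\tau)
\]
with respect to a fixed base measure. Here $\Pb_\theta(\tau)$ is the product of the conditional densities of the observations, and $\pi(\tau)$ is the product of the probabilities of the actions.

\paragraph{Policy and value.}
The value $V_\theta^\pi$ is the expected total reward. The total reward lies in $[0,H]$, so
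\begin{equation}\label{eq:value}
|V^\pi_\theta-V^\pi_{\theta'}|\le H\,\TV(\P^\pi_\theta,\P^\pi_{\theta'}).
\end{equation}
We fix an optimal policy $\pi_\theta$ for each model. For the true model $\theta^\star$ we write $V^\pi=V^\pi_{\theta^\star}$ and $V^\star=\max_\pi V^\pi$. A policy is \emph{$\eps$-optimal} if $V^\pi\ge V^\star-\eps$.

\subsection{Model-based function approximation}

The learner is given a class $\Theta$ that contains $\theta^\star$. Its \emph{bracketing number} $\cN_\Theta(\eps)$ is the least number of pairs of functions $l\le u$, each with $\sup_\pi\int(u-l)(\tau)\pi(\tau)\,d\tau\le\eps$, such that every $\Pb_\theta$ lies between the two functions of some pair. For a finite class, $\cN_\Theta(\eps)\le|\Theta|$. As in \citep{omle}, we assume that the maxima in the algorithms are attained.

\section{Optimistic MLE under the SAIL Condition}

In this section, we recall the algorithm and the condition from \citep{omle}, and then state the improved guarantee.

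\subsection{Algorithm}

Algorithm \ref{alg} uses an \emph{exploration policy function} $\Pie$, which assigns a finite nonempty set of policies to each policy. We put $E:=\max_\pi|\Pie(\pi)|$, so $K$ iterations use at most $KE$ episodes.

\begin{algorithm}[t]
\caption{OMLE$(\Theta,\beta)$ \citep{scary,omle}}\label{alg}
\begin{algorithmic}[1]
\STATE start with $\cB^1=\Theta$ and an empty dataset
\FOR{$k=1,\dots,K$}
\STATE choose $\theta^k\in\argmax_{\theta\in\cB^k}V_\theta^{\pi_\theta}$ and set $\pi^k=\pi_{\theta^k}$
\STATE run each $\pi\in\Pie(\pi^k)$ for one episode, and store $\pi$ with its trajectory $\tau$
\STATE let $\mathcal L_k(\theta)$ be the sum of $\log\P_\theta^\pi(\tau)$ over all stored pairs
\STATE set $\cB^{k+1}=\{\theta\in\cB^k:\ \mathcal L_k(\theta)\ge\sup_{\theta'\in\Theta}\mathcal L_k(\theta')-\beta\}$
\ENDFOR
\STATE return the uniform mixture $\pi^{\rm out}$ of $\pi^1,\dots,\pi^K$
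\end{algorithmic}
\end{algorithm}

\subsection{SAIL condition}

\begin{condition}[$(d,\kappa)$-SAIL]\label{cond:sail}
There are maps $f_{h,i},g_{h,j}:\Theta\to\R^d$, for $h\in[H]$, $i\in[m]$ and $j\in[n]$, such that for all $\theta,\theta'\in\Theta$,
\begin{align}
\sum_{h=1}^H\sum_{i=1}^m\sum_{j=1}^n|\ip{f_{h,i}(\theta)}{g_{h,j}(\theta')}|
&\le\kappa\sum_{\pi\in\Pie(\pi_\theta)}\TV(\P^\pi_{\theta^\star},\P^\pi_{\theta'}),\label{eq:sail1}\\
\TV(\P^{\pi_\theta}_{\theta^\star},\P^{\pi_\theta}_\theta)
&\le\sum_{h=1}^H\sum_{i=1}^m\sum_{j=1}^n|\ip{f_{h,i}(\theta)}{g_{h,j}(\theta)}|.\label{eq:sail2}
\end{align}
\end{condition}

The features may depend on $\theta^\star$, and the learner does not know them. The $(d,\kappa,B)$-SAIL condition \citep[Condition 6.1]{omle} consists of \eqref{eq:sail1}, \eqref{eq:sail2} and the normalization
\[
\Big(\sum_i\|f_{h,i}(\theta)\|_1\Big)\Big(\sum_j\|g_{h,j}(\theta')\|_\infty\Big)\le B.
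\]
Hence our upper bound applies whenever \eqref{eq:old} does.

\subsection{Theoretical guarantees}

Given $K$ and $\delta\in(0,1]$, we use the parameters
\begin{equation}\label{eq:params}
\beta\ge\log\frac{2e\,\cN_\Theta(1/(KE))}{\delta},\qquad
\iota:=\log\big(3Kd(1+\kappa EK)^2\big).
\end{equation}

\begin{theorem}[main theorem]\label{thm:main}
Suppose that Condition \ref{cond:sail} holds, and let $d_\star$, $\beta$ and $\iota$ be as in \eqref{eq:dstar} and \eqref{eq:params}. With probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\[
\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big)\le10H^2d\,\iota+13\,\kappa H^{3/2}\iota^{3/4}\sqrt{d_\star\beta EK}.
\]
\end{theorem}

When $\Pie(\pi)=\{\pi\}$, the left side is the regret of the algorithm. Its leading term is then of order $d^{3/4}\sqrt K$, in place of $d\sqrt K$.

\paragraph{Sample complexity.}
Suppose that $\log\cN_\Theta(\eps)$ grows polylogarithmically in $1/\eps$, and take equality in \eqref{eq:params}. Dividing by $K$ shows that $\pi^{\rm out}$ is $\eps$-optimal after
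\[
\tO\left(\frac{\kappa^2H^3E^2\,d\min\{m,n,\sqrt d\}\,\beta}{\eps^2}+\frac{H^2Ed}{\eps}\right)
\]
episodes. In particular, the linear rate, which \citep{omle} obtains for $m=n=1$, holds as soon as one of the two feature families has bounded size.

The theorem follows from the next lemma, which involves no probability. One should think of $a_{tk}$ as the error of the $k$-th model under the $t$-th policy.

\begin{lemma}[potential lemma for sums of seminorms]\label{lem:potential}
Let $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(K)}$ be seminorms on $\R^d$, and let $x_{k,j}\in\R^d$ for $k\in[K]$ and $j\in[n]$. Define
\[
a_{tk}:=\sum_{j=1}^n\|x_{k,j}\|_{(t)},\qquad\rho^2:=\sum_{k=1}^K\sum_{t<k}a_{tk}^2 .
\]
Suppose that $a_{tk}\le G$ for all $t,k\in[K]$, and put $\iota=\log(3Kd(1+KG)^2)$.
\begin{enumerate}
\item[(a)] We have
\[
\sum_{k=1}^K\min\{1,a_{kk}\}\le8d\iota+4(d\iota)^{3/4}\rho .
\]
\item[(b)] If $\|x\|_{(t)}=\sum_{i=1}^m|\ip{y_{t,i}}{x}|$ for some vectors $y_{t,i}$, and $s:=\min\{m,n\}\le d$, then
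\[
\sum_{k=1}^K\min\{1,a_{kk}\}\le10d\iota+5(sd\iota)^{1/2}\rho .
\]
\end{enumerate}
\end{lemma}

Part (a) allows arbitrary seminorms. The sum over $i$ in SAIL can therefore be replaced by an integral or a maximum, and Theorem \ref{thm:main} still holds with $d_\star=d^{3/2}$.

\paragraph{Technical challenge.}
Assume that $a_{kk}\le1$ for all $k$. For a single bilinear term, a determinant argument gives $z\sum_ka_{kk}\lesssim d\iota+z^2\rho^2$ for all $z\in(0,1/2]$. Optimizing $z$ yields the familiar term $\sqrt{d\iota}\,\rho$. Proposition \ref{prop:matrix} below shows that this inequality is false for SAIL. We prove instead that $z\sum_ka_{kk}\lesssim d\iota+z^4\rho^4$.

\section{Statistical Hardness of SAIL}

In this section, we show that the factor $\min\{m,n,\sqrt d\}$ in $d_\star$ cannot be removed, or replaced by a polylogarithmic one, for any algorithm.

\begin{theorem}[lower bound]\label{thm:lower}
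Let $d,s\ge1$ be integers, $\kappa\ge1$, $\eps\in(0,1/4]$ and $N\ge(3\kappa d/\eps)^{16}$. There is a class $\Theta$ with $|\Theta|\le N$ and $H=2$ that has the following properties.
\begin{enumerate}
\item[(a)] For every choice of $\theta^\star\in\Theta$, the $(d,\kappa)$-SAIL condition holds with $\Pie(\pi)=\{\pi\}$ and $m=n\le s$.
\item[(b)] Suppose that an algorithm uses at most $K$ episodes and, for every $\theta^\star\in\Theta$, returns an $\eps$-optimal policy with probability at least $2/3$. Then
\[
K\ge2^{-15}\cdot\frac{\kappa^2\,d\min\{s^{1/2},d^{1/7}\}\log N}{\eps^2}.
\]
\end{enumerate}
\end{theorem}

Taking $s\ge d^{2/7}$ gives the exponent $8/7$. For bounded $s$, the bound matches Theorem \ref{thm:main} at $H=2$ and $E=1$, up to a power of $\iota$.

The hardness is not caused by dropping the normalization. In our instances, the features $f_{h,i}$ and $g_{h,j}/\eps$ take values in a finite set that depends only on $d$ and $s$. So the original $(d,\kappa,1)$-SAIL condition holds once $\eps$ is small enough.

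The core of the proof is the following configuration of vectors.

\begin{proposition}\label{prop:matrix}
Let $q\ge2$ be a power of two. There are a set $\cU$ of size $q^8$ and vectors $y_{\alpha,i},x_{\alpha,j}\in\R^{2q^7}$, for $\alpha\in\cU$ and $i,j\in[q^2]$, such that $S(\alpha,\alpha'):=\sum_{i,j}|\ip{y_{\alpha,i}}{x_{\alpha',j}}|$ satisfies
\begin{equation}\label{eq:config}
S(\alpha,\alpha)=1,\qquad\max_{\alpha'\in\cU}S(\alpha,\alpha')\le1,\qquad\sum_{\alpha'\in\cU}S(\alpha,\alpha')^2\le3\qquad\text{for all }\alpha\in\cU.
\end{equation}
\end{proposition}

With one vector on each side, \eqref{eq:config} would force $|\cU|\le3d$ in dimension $d$, because every square matrix satisfies $(\tr M)^2\le\rank(M)\|M\|_F^2$. Here $|\cU|$ is of order $d^{8/7}$.

\section{Reward-free Learning with OMLE}

Reward-free OMLE \citep[Algorithm 2]{omle} differs from Algorithm \ref{alg} in two places. In iteration $k$ it chooses
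\[
(\pi^k,\theta^k,\tilde\theta^k)\in\argmax_{\pi,\ \theta,\tilde\theta\in\cB^k}\TV(\P^\pi_\theta,\P^\pi_{\tilde\theta}),
\]
and at the end it returns any model $\theta^{\rm out}\in\cB^K$. Its analysis uses the strong SAIL condition \citep[Condition 7.1]{omle}, from which we again remove the normalization.

\begin{condition}[strong $(d,\kappa)$-SAIL]\label{cond:strong}
There are maps $f_{h,i}$ from policies to $\R^d$ and $g_{h,j}:\Theta\to\R^d$, for $h\in[H]$, $i\in[m]$ and $j\in[n]$, such that for every policy $\pi$ and every $\theta\in\Theta$,
\[
\TV(\P^\pi_{\theta^\star},\P^\pi_\theta)\le\sum_{h,i,j}|\ip{f_{h,i}(\pi)}{g_{h,j}(\theta)}|\le\kappa\sum_{\tilde\pi\in\Pie(\pi)}\TV(\P^{\tilde\pi}_{\theta^\star},\P^{\tilde\pi}_\theta).
\]
\end{condition}

\begin{theorem}\label{thm:rf}
Suppose that Condition \ref{cond:strong} holds, and let $d_\star$, $\beta$ and $\iota$ be as in \eqref{eq:dstar} and \eqref{eq:params}. With probability at least $1-\delta$, Reward-free OMLE satisfies
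\[
\max_\pi\TV(\P^\pi_{\theta^{\rm out}},\P^\pi_{\theta^\star})\le\frac{20Hd\iota}{K}+26\,\kappa\,\iota^{3/4}\sqrt{\frac{Hd_\star\beta E}{K}} .
\]
\end{theorem}

Compared with \citep[Theorem 7.2]{omle}, the number of episodes needed to learn the dynamics under all policies scales with $d_\star$ instead of $d^2$.

\section{Conclusion}

We showed that OMLE learns every SAIL problem with sample complexity of order $d^{3/2}$ in the feature dimension, with no assumption on the feature norms. We also showed that order $d^{8/7}$ is unavoidable. So the known quadratic bound is not tight, and the linear bound of the bilinear case is not attainable. Finding the exact exponent in $[8/7,3/2]$ remains open.

\appendix

\section{Proofs for the Potential Lemma}\label{app:potential}

Both parts use the determinant inequality in Lemma \ref{lem:det}.

\subsection{Proof of Lemma \ref{lem:potential}(a)}

We begin with two reductions. First, we may assume that each $\|\cdot\|_{(t)}$ is a norm. Indeed, adding $\eta\|\cdot\|_2$ to every seminorm changes each $a_{tk}$ by $O(\eta)$, so we can apply the result with $G+O(\eta)$ and let $\eta\to0$. Second, we may assume that $a_{kk}\le1$. Indeed, dividing every $x_{k,j}$ by $\max\{1,a_{kk}\}$ preserves the left side and increases no $a_{tk}$. Fix $z\in(0,1/2]$.

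\paragraph{Proof outline.} The proof has four steps.
\begin{enumerate}
\item We represent round $k$ by a matrix $A_k$ with trace $a_{kk}$.
\item We express $\prod_k\det(I+zA_k)$ as the determinant of a rank-$d$ perturbation of $I-z^2L^2$, where $L$ is nilpotent.
\item We construct a Euclidean norm in which $\|L^2\|_F^2\le2\rho^4$.
\item We bound the determinant from above and choose $z$.
\end{enumerate}

\paragraph{STEP 1. Errors as traces.}
For each $(k,j)$, choose a norming functional $\xi_{k,j}\in\R^d$ of $x_{k,j}$. That is,
\[
\ip{\xi_{k,j}}{x_{k,j}}=\|x_{k,j}\|_{(k)},\qquad|\ip{\xi_{k,j}}{x}|\le\|x\|_{(k)}\quad\text{for all }x\in\R^d.
\]
Put $A_k:=\sum_jx_{k,j}\xi_{k,j}^\top$. Then $\tr A_k=a_{kk}$, and for all $t$ and $x$,
\begin{equation}\label{eq:block}
\|A_kx\|_{(t)}\le\sum_j\|x_{k,j}\|_{(t)}\,|\ip{\xi_{k,j}}{x}|\le a_{tk}\|x\|_{(k)}.
\end{equation}
The case $t=k$ shows that $A_k$ has spectral radius at most $a_{kk}$. It also shows that for $\ell\ge1$,
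\[
|\tr A_k^\ell|=\Big|\sum_j\ip{\xi_{k,j}}{A_k^{\ell-1}x_{k,j}}\Big|\le\sum_ja_{kk}^{\ell-1}\|x_{k,j}\|_{(k)}=a_{kk}^\ell .
\]
Since $za_{kk}\le1/2$, the power series of the logarithm converges and gives
\begin{equation}\label{eq:detlow}
\det(I+zA_k)=\exp\Big(\sum_{\ell\ge1}\frac{(-1)^{\ell-1}z^\ell\tr A_k^\ell}{\ell}\Big)\ge\exp\big(za_{kk}-(za_{kk})^2\big)\ge\exp(za_{kk}/2).
\end{equation}

\paragraph{STEP 2. One determinant for all rounds.}
Let $W=(\R^d)^K$, with the norm $\nn{v}^2:=\sum_t\|v_t\|_{(t)}^2$. Define operators $T$ and $L$ on $W$ by
\[
(Tv)_t:=\sum_{k=1}^KA_kv_k,\qquad(Lv)_t:=\sum_{k>t}A_kv_k .
\]
All components of $Tv$ are equal, so $\rank T\le d$. The operator $L$ is strictly block upper triangular, so $\det(I+zL)=1$ and $\tr L^2=0$. The operator $T-L$ is block lower triangular, with diagonal blocks $A_1,\dots,A_K$. Consider
\begin{equation}\label{eq:M}
M:=\big(I+z(T-L)\big)(I+zL)=I-z^2L^2+zT(I+zL).
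\end{equation}
The last term has rank at most $d$, and by \eqref{eq:detlow},
\begin{equation}\label{eq:detM}
\det M=\prod_{k=1}^K\det(I+zA_k)\ge\exp\Big(\frac z2\sum_{k=1}^Ka_{kk}\Big).
\end{equation}
By \eqref{eq:block}, the $t$-th component of either $Lv$ or $(T-L)v$ has $\|\cdot\|_{(t)}$-norm at most $G\sum_k\|v_k\|_{(k)}\le G\sqrt K\nn v$. So both operators have norm at most $KG$, and
\begin{equation}\label{eq:Mnorm}
\nn{Mv}\le(1+KG)^2\nn v .
\end{equation}

\paragraph{STEP 3. A Euclidean norm adapted to $L^2$.}
Define the row and column sizes $b_k,c_k\ge0$ by
\[
b_k^2:=\sum_{\ell>k}a_{k\ell}^2,\qquad c_k^2:=\sum_{t<k}a_{tk}^2 .
\]
Then $\sum_kb_k^2=\sum_kc_k^2=\rho^2$, and hence $\sum_kb_kc_k\le\rho^2$. By \eqref{eq:block} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:row}
\|(Lv)_k\|_{(k)}\le b_k\nn v .
\end{equation}
Let $\cK=\{k:b_kc_k>0\}$, which is empty if $\rho=0$. For $k\in\cK$ and $j\in[n]$, put
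\[
\varphi_{k,j}(v):=\frac{\ip{\xi_{k,j}}{(Lv)_k}}{b_k},\qquad
\mu_{k,j}:=\frac1{c_k^2}\sum_{t<k}a_{tk}\|x_{k,j}\|_{(t)},\qquad
\lambda_{k,j}:=\frac{b_kc_k}{\rho^2}\,\mu_{k,j}.
\]
By \eqref{eq:row}, $|\varphi_{k,j}(v)|\le\nn v$. Also $\sum_j\mu_{k,j}=1$, so $\sum_{k,j}\lambda_{k,j}\le1$.

Write $L^2v=\sum_kw^{k}$, where $w^k\in W$ has components $w^k_t=\one[t<k]\,A_k(Lv)_k$. By \eqref{eq:block} and \eqref{eq:row}, $\nn{w^k}\le b_kc_k\nn v$, so $w^k=0$ unless $k\in\cK$. For $k\in\cK$, the first inequality of \eqref{eq:block} and the Cauchy--Schwarz inequality give
\begin{align*}
\nn{w^k}^2&\le b_k^2\sum_{t<k}\Big(\sum_j\|x_{k,j}\|_{(t)}\,|\varphi_{k,j}(v)|\Big)^2\\
&\le b_k^2\sum_{t<k}a_{tk}\sum_j\|x_{k,j}\|_{(t)}\,\varphi_{k,j}(v)^2
=b_k^2c_k^2\sum_j\mu_{k,j}\,\varphi_{k,j}(v)^2 .
\end{align*}
We now use the triangle inequality, and then Cauchy--Schwarz with weights $b_kc_k$:
\begin{equation}\label{eq:dom}
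\nn{L^2v}^2\le\Big(\sum_{k\in\cK}b_kc_k\Big)\Big(\sum_{k\in\cK}b_kc_k\sum_j\mu_{k,j}\varphi_{k,j}(v)^2\Big)\le\rho^4\sum_{k\in\cK}\sum_j\lambda_{k,j}\varphi_{k,j}(v)^2 .
\end{equation}

The quadratic form on the right may be degenerate, so we add a second one. Let $D=Kd=\dim W$. By Auerbach's lemma, $W$ has a basis of $\nn{\cdot}$-unit vectors whose coordinate functionals $\psi_1,\dots,\psi_D$ satisfy $|\psi_i(v)|\le\nn v$. (Take unit vectors that maximize the absolute value of their determinant, and apply Cramer's rule.) Define a Euclidean norm on $W$ by
\[
|v|^2:=\sum_{k\in\cK}\sum_j\lambda_{k,j}\varphi_{k,j}(v)^2+\frac1D\sum_{i=1}^D\psi_i(v)^2 .
\]
We abbreviate this as $|v|^2=\sum_p\omega_p\phi_p(v)^2$, where $\omega_p\ge0$, $\sum_p\omega_p\le2$ and $|\phi_p(v)|\le\nn v$. Since $\nn v\le\sum_i|\psi_i(v)|$, and by \eqref{eq:dom},
\begin{equation}\label{eq:equiv}
|v|\le\sqrt2\,\nn v,\qquad\nn v\le D|v|,\qquad\nn{L^2v}\le\rho^2|v| .
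\end{equation}
The last inequality shows that each functional $\phi_p\circ L^2$ has norm at most $\rho^2$ with respect to $|\cdot|$. Therefore, for any $|\cdot|$-orthonormal basis $u_1,\dots,u_D$,
\begin{equation}\label{eq:frob}
\|L^2\|_F^2=\sum_{i=1}^D|L^2u_i|^2=\sum_p\omega_p\sum_{i=1}^D\phi_p(L^2u_i)^2\le2\rho^4 .
\end{equation}

\paragraph{STEP 4. The upper bound on the determinant.}
By \eqref{eq:Mnorm} and \eqref{eq:equiv}, the operator norm of $M$ with respect to $|\cdot|$ is at most $\Lambda:=\sqrt2\,Kd(1+KG)^2$. We apply Lemma \ref{lem:det} to \eqref{eq:M}, with $A=-z^2L^2$. By \eqref{eq:detM}, \eqref{eq:frob} and $\sqrt{2e}<3$,
\[
\frac z2\sum_{k=1}^Ka_{kk}\le d\log\Lambda+\frac d2+z^4\rho^4\le d\iota+z^4\rho^4 .
\]
Choose $z=\min\{1/2,(d\iota)^{1/4}/\rho\}$, with $z=1/2$ if $\rho=0$. Then $z^4\rho^4\le d\iota$, and
\[
\sum_{k=1}^Ka_{kk}\le\frac{4d\iota}{z}=\max\big\{8d\iota,\ 4(d\iota)^{3/4}\rho\big\}.
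\]
This proves part (a). \qed

\subsection{Proof of Lemma \ref{lem:potential}(b)}

By Lemma \ref{lem:signs}, for each $k$ there are signs $\sigma_{k,i}$ and $\sigma'_{k,j}$ with
\[
\sum_{i,j}\sigma_{k,i}\sigma'_{k,j}\ip{y_{k,i}}{x_{k,j}}\ge a_{kk}/\sqrt{3s}.
\]
Put $\bar y_k=\sum_i\sigma_{k,i}y_{k,i}$ and $\bar x_k=\gamma_k\sum_j\sigma'_{k,j}x_{k,j}$, where $\gamma_k\in[0,\sqrt{3s}]$ is chosen so that $\ip{\bar y_k}{\bar x_k}=\min\{1,a_{kk}\}$. The $K\times K$ matrix $T$ with entries $T_{tk}=\ip{\bar y_t}{\bar x_k}$ has rank at most $d$, and $|T_{tk}|\le\sqrt{3s}\,a_{tk}$.

Let $L$ be the strictly upper triangular part of $T$. Then $\tr L=0$ and $\|L\|_F^2\le3s\rho^2$. For $z\in(0,1/2]$, the matrix $M=I-zL+zT$ is lower triangular, so
\[
\det M=\prod_k\big(1+z\min\{1,a_{kk}\}\big)\ge\exp\Big(\frac z2\sum_k\min\{1,a_{kk}\}\Big).
\]
Its operator norm is at most $1+zK\sqrt{3s}\,G\le d(1+KG)$. Lemma \ref{lem:det} with $A=-zL$ gives
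\[
\frac z2\sum_k\min\{1,a_{kk}\}\le d\iota+\frac32sz^2\rho^2 .
\]
Choose $z=\min\{1/2,(d\iota/s)^{1/2}/\rho\}$. Then $\sum_k\min\{1,a_{kk}\}\le5d\iota/z=\max\{10d\iota,5(sd\iota)^{1/2}\rho\}$. \qed

\section{Proofs for Optimistic MLE}

\subsection{Properties of the confidence set}

The next lemma is standard; see \citep{scary} and \citep[Appendix B]{omle}. We include a proof in order to fix the constants. It applies to both versions of OMLE.

\begin{lemma}\label{lem:mle}
Let $\beta$ satisfy \eqref{eq:params}. With probability at least $1-\delta$, for every $k\in[K]$ we have $\theta^\star\in\cB^k$ and
\[
\sum_{t<k}\sum_{\pi\in\Pie(\pi^t)}\TV^2(\P^\pi_\theta,\P^\pi_{\theta^\star})\le6\beta\qquad\text{for all }\theta\in\cB^k.
\]
\end{lemma}

\begin{proof}
Put $\nu=1/(KE)$ and $\cN=\cN_\Theta(\nu)$. Fix a minimal family of brackets, so that each bracket contains a model. Let $(\pi_i,\tau_i)$ be the policy and the trajectory of the $i$-th episode. Write $p_i^\theta=\P_\theta^{\pi_i}$ and $p_i=p_i^{\theta^\star}$. For the upper function $u$ of a bracket, define
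\[
u_i(\tau)=u(\tau)\pi_i(\tau),\qquad Z_i=\frac{u_i(\tau_i)}{p_i(\tau_i)},\qquad D_i=\int(\sqrt{u_i}-\sqrt{p_i})^2 .
\]
We have $\int u_i\le1+\nu$. So, conditionally on the earlier episodes,
\[
\E Z_i\le e^\nu,\qquad\E\sqrt{Z_i}=\tfrac12\Big(\int u_i+1-D_i\Big)\le e^{(\nu-D_i)/2}.
\]
Thus the running products of $Z_ie^{-\nu}$ and of $\sqrt{Z_i}\,e^{(D_i-\nu)/2}$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of these $2\cN$ processes ever exceeds $2\cN/\delta$. There are at most $1/\nu$ episodes, and $\log(2\cN/\delta)\le\beta-1$. Hence, for every bracket and every initial segment of the episodes,
\begin{equation}\label{eq:ville}
\sum_i\log Z_i\le\beta,\qquad\sum_iD_i\le2\beta-1-\sum_i\log Z_i .
\end{equation}

If $\theta$ lies in the bracket, then $p_i^\theta(\tau_i)/p_i(\tau_i)\le Z_i$. By the first inequality, no model has log-likelihood more than $\beta$ above that of $\theta^\star$. So $\theta^\star\in\cB^k$ for all $k$.

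Now let $\theta\in\cB^k$, take a bracket that contains it, and sum over the episodes of the first $k-1$ iterations. The definition of $\cB^k$ gives $\sum_i\log Z_i\ge-\beta$, so $\sum_iD_i\le3\beta-1$ by \eqref{eq:ville}. Moreover $\int(\sqrt{u_i}-\sqrt{p_i^\theta})^2\le\int(u_i-p_i^\theta)\le\nu$. Therefore
\[
\sum_i\TV^2(p_i^\theta,p_i)\le\sum_i\int\Big(\sqrt{p_i^\theta}-\sqrt{p_i}\Big)^2\le\sum_i(2D_i+2\nu)\le6\beta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We work on the event of Lemma \ref{lem:mle}. For $h\in[H]$, define
\[
a^h_{tk}:=\sum_{i,j}|\ip{f_{h,i}(\theta^t)}{g_{h,j}(\theta^k)}|,\qquad\rho_h^2:=\sum_k\sum_{t<k}(a^h_{tk})^2 .
\]

\paragraph{Step 1.}
By \eqref{eq:sail1}, for all $t,k\in[K]$,
\begin{equation}\label{eq:cross}
\sum_ha_{tk}^h\le\kappa\sum_{\pi\in\Pie(\pi^t)}\TV(\P^\pi_{\theta^\star},\P^\pi_{\theta^k})\le\kappa E.
\end{equation}
So we may take $G=\kappa E$ in Lemma \ref{lem:potential}, and its $\iota$ is then the one in \eqref{eq:params}. This is why no normalization is needed. Next, $\theta^k\in\cB^k$, so the first inequality of \eqref{eq:cross}, Cauchy--Schwarz and Lemma \ref{lem:mle} give
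\[
\sum_h\rho_h^2\le\sum_k\sum_{t<k}\Big(\sum_ha^h_{tk}\Big)^2\le6\kappa^2\beta EK .
\]
Hence $\sum_h\rho_h\le\kappa\sqrt{6H\beta EK}$.

\paragraph{Step 2.}
For each $h$, we apply Lemma \ref{lem:potential} with $y_{t,i}=f_{h,i}(\theta^t)$, $\|x\|_{(t)}=\sum_i|\ip{y_{t,i}}{x}|$ and $x_{k,j}=g_{h,j}(\theta^k)$. We use part (b) if $\min\{m,n\}\le\sqrt d$, and part (a) otherwise. Since $\iota\ge1$, in both cases
\[
\sum_k\min\{1,a^h_{kk}\}\le10d\iota+5\iota^{3/4}\sqrt{d_\star}\,\rho_h .
\]
Total variation is at most $1$, so \eqref{eq:sail2} implies $\TV(\P^{\pi^k}_{\theta^k},\P^{\pi^k}_{\theta^\star})\le\sum_h\min\{1,a^h_{kk}\}$. As $5\sqrt6<13$, we obtain
\begin{equation}\label{eq:tvsum}
\sum_{k=1}^K\TV(\P^{\pi^k}_{\theta^k},\P^{\pi^k}_{\theta^\star})\le10Hd\iota+13\kappa\,\iota^{3/4}\sqrt{Hd_\star\beta EK}.
\end{equation}

\paragraph{Step 3.}
Since $\theta^\star\in\cB^k$, the choice of $\theta^k$ gives $V^\star\le V^{\pi^k}_{\theta^k}$. By \eqref{eq:value}, $V^\star-V^{\pi^k}\le H\,\TV(\P^{\pi^k}_{\theta^k},\P^{\pi^k}_{\theta^\star})$. Summing over $k$ and using \eqref{eq:tvsum} completes the proof. \qed

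\subsection{Proof of Theorem \ref{thm:rf}}

We again work on the event of Lemma \ref{lem:mle}. Steps 1 and 2 above use only the membership $\theta^k\in\cB^k$ and the two SAIL inequalities for the pairs $(\pi^t,\theta^k)$. Under Condition \ref{cond:strong} they apply with $f_{h,i}(\pi^t)$ in place of $f_{h,i}(\theta^t)$. So \eqref{eq:tvsum} holds both for the sequence $(\theta^k)$ and for the sequence $(\tilde\theta^k)$.

The confidence sets are nested, so $\theta^{\rm out}$ and $\theta^\star$ lie in every $\cB^k$ with $k\le K$. Hence, for each such $k$,
\[
\max_\pi\TV(\P^\pi_{\theta^{\rm out}},\P^\pi_{\theta^\star})\le\TV(\P^{\pi^k}_{\theta^k},\P^{\pi^k}_{\tilde\theta^k})\le\TV(\P^{\pi^k}_{\theta^k},\P^{\pi^k}_{\theta^\star})+\TV(\P^{\pi^k}_{\tilde\theta^k},\P^{\pi^k}_{\theta^\star}).
\]
Averaging over $k$ proves the theorem. \qed

\section{Proofs for the Lower Bound}

\subsection{The hard configuration (Proposition \ref{prop:matrix})}\label{app:matrix}

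Let $r=q^2$, and let $\F$ be the field with $r$ elements, which has characteristic two. Let $\chi(x)=(-1)^{\mathrm{Tr}(x)}$, where $\mathrm{Tr}:\F\to\F_2$ is the field trace. We use the standard identities
\begin{equation}\label{eq:chi}
\chi(x+y)=\chi(x)\chi(y),\qquad\chi(x^2)=\chi(x),\qquad\sum_{z\in\F}\chi(cz)=r\,\one[c=0].
\end{equation}
The arguments of $\chi$ and the equations inside indicators are computed in $\F$. All matrices and ranks are over $\R$.

\paragraph{STEP 1. A sparse matrix of low rank.}
Define a matrix $\Gamma$, with rows and columns indexed by $\F^3$, by
\[
\Gamma\big[(b,v_1,v_2),(a,u_1,u_2)\big]:=\chi(u_2v_1)\,\one\big[u_1+b^2u_2+v_2+a^2v_1=ab\big].
\]
We claim that $\rank\Gamma\le r^2$. To see this, consider the real functions on $\F^2$ given by
\[
Y_{b,v}(z)=\one[z_2=b^2z_1+v_1]\,\chi(v_2z_1),\qquad X_{a,u}(z)=\chi(a^2z_1z_2+u_1z_1+u_2z_2).
\]
Substituting $z_2=b^2z_1+v_1$ and using $\chi(a^2b^2z_1^2)=\chi(abz_1)$, we get
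\[
\sum_{z\in\F^2}Y_{b,v}(z)X_{a,u}(z)=\chi(u_2v_1)\sum_{z_1\in\F}\chi\big((ab+u_1+b^2u_2+v_2+a^2v_1)z_1\big).
\]
By \eqref{eq:chi}, this equals $r\,\Gamma[(b,v),(a,u)]$. So $\Gamma$ factors through a space of dimension $r^2$.

\paragraph{STEP 2. The block matrix.}
Fix a subset $Q\subset\F$ of size $q$, and let $\cU=Q^2\times\F^3$. Then $|\cU|=q^2r^3=r^4=q^8$. We write
\[
\alpha=(p,a,b,c,w),\qquad\alpha'=(p',a',b',c',w'),\qquad\text{where }p,a,p',a'\in Q,
\]
and we identify $[q^2]$ with $\F$. For $i,j\in\F$, define a row label and a column label of $\Gamma$ by
\[
\mathsf R(\alpha,i):=(b,\ i,\ c+ab+a^2i),\qquad\mathsf C(\alpha',j):=(a',\ c'+b'^2j,\ j).
\]
Let $M$ be the matrix with rows and columns indexed by $\cU\times\F$ and entries
\begin{equation}\label{eq:hard}
M[(\alpha,i),(\alpha',j)]:=\big(\one[p=p']-\one[a\ne a']\big)\;\one[w+pj=w'+p'j]\;\Gamma\big[\mathsf R(\alpha,i),\mathsf C(\alpha',j)\big].
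\end{equation}

\paragraph{STEP 3. The rank.}
Write $M=M_1-M_2$, according to the two terms of the first factor in \eqref{eq:hard}.

The entries of $M_1$ are $\one[(p,w)=(p',w')]\,\Gamma[\mathsf R(\alpha,i),\mathsf C(\alpha',j)]$. So $M_1$ is block diagonal, with one block for each of the $qr$ pairs $(p,w)$. Each block is obtained from $\Gamma$ by selecting rows and columns, possibly with repetitions. Hence $\rank M_1\le qr\cdot r^2$.

The column of $M_2$ with index $(\alpha',j)$ is determined by the tuple
\[
(a',\ c'+b'^2j,\ j,\ w'+p'j)\in Q\times\F^3 .
\]
So $M_2$ has at most $qr^3$ distinct columns.

Altogether, $\rank M\le2qr^3=2q^7$. We can therefore choose vectors in $\R^{2q^7}$ with
\[
\ip{y_{\alpha,i}}{x_{\alpha',j}}=r^{-2}M[(\alpha,i),(\alpha',j)].
\]

\paragraph{STEP 4. The block sums.}
The entries of $M$ lie in $\{0,\pm1\}$, so $r^2S(\alpha,\alpha')$ is the number of nonzero entries in the block $(\alpha,\alpha')$. The factor $\Gamma$ in \eqref{eq:hard} is nonzero exactly when
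\[
(c'+b'^2j)+b^2j+(c+ab+a^2i)+a'^2i=a'b .
\]
Thus, in characteristic two, the last two factors of \eqref{eq:hard} are both nonzero exactly when
\begin{align}
(p+p')\,j&=w+w',\label{eq:c1}\\
(a+a')^2\,i+(b+b')^2\,j&=c+c'+(a+a')\,b.\label{eq:c2}
\end{align}
Fix $\alpha$. There are three cases for $\alpha'$.
\begin{itemize}
\item Exactly one of $p=p'$ and $a=a'$ holds. Then the first factor of \eqref{eq:hard} vanishes, and $S(\alpha,\alpha')=0$.

\item Both hold. The conditions become $w=w'$ and $(b+b')^2j=c+c'$. If $b=b'$, they force $\alpha'=\alpha$, and then all $r^2$ pairs $(i,j)$ satisfy them. So $S(\alpha,\alpha)=1$. If $b\ne b'$ and $w=w'$, then $j$ is determined and $i$ is free, so $S(\alpha,\alpha')=1/r$. There are fewer than $r^2$ such $\alpha'$. All other blocks in this case vanish.

\item Neither holds. Then \eqref{eq:c1} determines $j$, and \eqref{eq:c2} then determines $i$. So $S(\alpha,\alpha')=1/r^2$. There are fewer than $r^4$ such $\alpha'$.
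\end{itemize}
Hence $S\le1$ everywhere, and $\sum_{\alpha'}S(\alpha,\alpha')^2\le1+r^2\cdot r^{-2}+r^4\cdot r^{-4}=3$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{STEP 1. A configuration for every $d$ and $s$.}
Put $\omega=\min\{s^{1/2},d^{1/7}\}$. We first find a configuration in $\R^d$ that satisfies \eqref{eq:config}, has $m=n\le s$ vectors in each family, and has
\begin{equation}\label{eq:size}
d\omega/16\le|\cU|\le d^2 .
\end{equation}
If $\omega<4$, take $\cU=[d]$ and $m=n=1$, and let $y_{\alpha,1}=x_{\alpha,1}$ be the $\alpha$-th standard basis vector.

Otherwise, let $q$ be the largest power of two with $q\le\omega/2$. Then $q\ge2$, $q>\omega/4$, $q^2\le s$ and $2q^7\le d$. Place $\lfloor d/(2q^7)\rfloor$ copies of the configuration of Proposition \ref{prop:matrix} in mutually orthogonal subspaces of $\R^d$. Then \eqref{eq:config} still holds, and $dq/4\le|\cU|\le dq/2$, which gives \eqref{eq:size}.

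\paragraph{STEP 2. The model class.}
Let $\eta=4\eps\le1$ and $J=\lfloor N/|\cU|\rfloor$. Since $\sqrt N\ge(12d)^8\ge2|\cU|$, we have
\begin{equation}\label{eq:J}
J\ge\sqrt N\ge(10\kappa/\eta)^8 .
\end{equation}
Both the model class $\Theta$ and the action set are indexed by $\cU\times[J]$. A bar denotes the $\cU$-component of an index. For an action $a$ and a model $\theta$, define
\[
b(a,\theta):=\begin{cases}\eta,&a=\theta,\\(\eta/\kappa)\,S(\bar a,\bar\theta),&a\ne\theta.\end{cases}
\]
In all cases $(\eta/\kappa)S(\bar a,\bar\theta)\le b(a,\theta)\le\eta$.

The first observation is a fixed symbol, and $R_1=0$. After the first action $a$, the second observation is $(a,\zeta)$. Under model $\theta$, the vector $\zeta\in\{\pm1\}^\Theta$ has probability
\[
2^{-|\Theta|}\big(1+b(a,\theta)\zeta_\theta\big).
\]
The reward is $R_2(a,\zeta)=(1+\zeta_a)/2$, and the second action has no effect. So the action $a$ has value $\frac12+\frac\eta2\one[a=\theta]$, and $\pi_\theta$ plays $a=\theta$.

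\paragraph{STEP 3. Verifying SAIL.}
Fix $\theta^\star\in\Theta$. Let all features with $h=2$ be zero, and put
\[
f_{1,i}(\theta)=y_{\bar\theta,i},\qquad g_{1,j}(\theta')=\frac\eta2\,\one[\theta'\ne\theta^\star]\,x_{\bar\theta',j}.
\]
The left side of \eqref{eq:sail1} is then $\frac\eta2\one[\theta'\ne\theta^\star]S(\bar\theta,\bar\theta')$. For $\theta'\ne\theta^\star$, with $\zeta$ uniformly distributed,
\[
\TV(\P^{\pi_\theta}_{\theta^\star},\P^{\pi_\theta}_{\theta'})=\tfrac12\E\big|b(\theta,\theta')\zeta_{\theta'}-b(\theta,\theta^\star)\zeta_{\theta^\star}\big|=\tfrac12\max\{b(\theta,\theta'),b(\theta,\theta^\star)\}.
\]
This is at least $\frac{\eta}{2\kappa}S(\bar\theta,\bar\theta')$, which gives \eqref{eq:sail1}. For $\theta'=\theta$ it equals $\eta/2$, which gives \eqref{eq:sail2}. In the remaining cases, namely \eqref{eq:sail1} with $\theta'=\theta^\star$ and \eqref{eq:sail2} with $\theta=\theta^\star$, both sides vanish. This proves (a).

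\paragraph{STEP 4. Truncated likelihood ratios.}
We may assume that the algorithm uses exactly $K$ episodes. Let $a^t$ be its first action in episode $t$, and let $\zeta^t$ be the vector it observes. Let $a^{K+1}$ be a first action drawn from the output policy. Write $\P_\theta$ for the law of this whole experiment under $\theta$, and $\P_0$ for its law when each $\zeta^t$ is uniform and independent of the past.

An $\eps$-optimal policy plays $\theta$ with probability at least $1/2$, because every other action loses $\eta/2=2\eps$. Hence
\begin{equation}\label{eq:success}
\P_\theta(a^{K+1}=\theta)\ge1/3\qquad\text{for all }\theta\in\Theta.
\end{equation}
Put $\ell=\frac12\log J$. For $\alpha\in\cU$, $\theta\in\Theta$ and $t\le K$, define
\[
I_\alpha^t:=\frac{\eta^2}{\kappa^2}\sum_{i\le t}S(\bar a^i,\alpha)^2,\qquad
b_\theta^t:=\frac\eta\kappa\,S(\bar a^t,\bar\theta)\,\one[I^t_{\bar\theta}\le\ell],\qquad
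Z_\theta:=\prod_{t=1}^K\big(1+b^t_\theta\zeta^t_\theta\big).
\]
The number $b_\theta^t\in[0,1]$ is determined before $\zeta^t$ is drawn, and $\sum_t(b_\theta^t)^2\le\ell$ always. Conditioning on the past one episode at a time gives
\begin{equation}\label{eq:moments}
\E_0Z_\theta=1,\qquad\E_0[Z_\theta Z_{\theta'}]=1\ \ \text{for }\theta\ne\theta',\qquad\E_0Z_\theta^2\le e^\ell=\sqrt J .
\end{equation}
For the last bound, note that $Z_\theta^2/\prod_t(1+(b_\theta^t)^2)$ has mean one, and that its denominator is at most $e^\ell$.

Consider the event
\[
\cE_\theta:=\big\{\theta\in\{a^1,\dots,a^{K+1}\}\big\}\cup\big\{I^K_{\bar\theta}>\ell\big\}.
\]
Outside $\cE_\theta$ we have $b_\theta^t=b(a^t,\theta)$ for all $t$, so there $Z_\theta$ equals the density $d\P_\theta/d\P_0$. Both have mean one under $\P_0$, so their integrals over $\cE_\theta$ also agree. By \eqref{eq:success},
\begin{equation}\label{eq:third}
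\E_0[Z_\theta\one_{\cE_\theta}]=\P_\theta(\cE_\theta)\ge1/3 .
\end{equation}

\paragraph{STEP 5. Averaging over the models.}
We bound the average over $\theta$ of the left side of \eqref{eq:third}, treating the two parts of $\cE_\theta$ in turn.

At most $K+1$ models appear among the actions. By Cauchy--Schwarz and \eqref{eq:moments},
\[
\frac1{|\Theta|}\sum_\theta\E_0\Big[Z_\theta\,\one\big[\theta\in\{a^1,\dots,a^{K+1}\}\big]\Big]\le\Big(\sqrt J\cdot\frac{K+1}{|\cU|J}\Big)^{1/2}.
\]

Next, let $\bar Z_\alpha$ be the average of $Z_\theta$ over the $J$ models with $\bar\theta=\alpha$. By \eqref{eq:moments}, $\E_0(\bar Z_\alpha-1)^2\le J^{-1/2}$. Together with Markov's inequality, this gives
\[
\E_0\big[\bar Z_\alpha\one[I_\alpha^K>\ell]\big]\le J^{-1/4}+\E_0[I^K_\alpha]/\ell .
\]
By \eqref{eq:config}, $\sum_\alpha I_\alpha^K\le3K\eta^2/\kappa^2$ always. Averaging \eqref{eq:third} over $\theta$ therefore yields
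\begin{equation}\label{eq:final}
\frac13\le\Big(\frac{K+1}{|\cU|\sqrt J}\Big)^{1/2}+J^{-1/4}+\frac{3K\eta^2}{\kappa^2|\cU|\ell}.
\end{equation}

Suppose that $K\le\kappa^2|\cU|\ell/(30\eta^2)$. Then the third term of \eqref{eq:final} is at most $1/10$. By \eqref{eq:J}, the second term is at most $\eta^2/(100\kappa^2)\le1/100$. Since $\ell=2\log J^{1/4}\le J^{1/4}$, the square of the first term is at most
\[
\frac{\kappa^2}{30\eta^2}J^{-1/4}+J^{-1/2}\le\frac1{3000}+\frac1{10000}<\frac1{100}.
\]
So the right side of \eqref{eq:final} is less than $0.21$, which is a contradiction. Using \eqref{eq:size}, \eqref{eq:J} and $\eta=4\eps$, we conclude that
\[
K>\frac{\kappa^2|\cU|\log J}{960\,\eps^2}\ge\frac{\kappa^2d\,\omega\log N}{30720\,\eps^2}.
\]
This proves (b). \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:det}
Let $A$ and $F$ be operators on a finite-dimensional real Euclidean space, with $\tr A=0$ and $\rank F\le d$. Suppose that $M=I+A+F$ has operator norm at most $\Lambda$, where $\Lambda\ge1$. Then
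\[
|\det M|\le\Lambda^d\exp\Big(\frac{d+\|A\|_F^2}{2}\Big).
\]
\end{lemma}

\begin{proof}
Let $d'=\rank F$, and choose an orthonormal basis $(u_i)$ with $u_i\in\ker F$ for $i>d'$. For $i\le d'$ we have $|Mu_i|\le\Lambda$. For $i>d'$,
\[
|Mu_i|=\big(1+2\ip{u_i}{Au_i}+|Au_i|^2\big)^{1/2}\le\exp\big(\ip{u_i}{Au_i}+\tfrac12|Au_i|^2\big).
\]
Since $\tr A=0$,
\[
\sum_{i>d'}\ip{u_i}{Au_i}=-\sum_{i\le d'}\ip{u_i}{Au_i}\le\sum_{i\le d'}\frac{1+|Au_i|^2}{2}.
\]
The claim now follows from Hadamard's inequality $|\det M|\le\prod_i|Mu_i|$.
\end{proof}

The last lemma is a classical consequence of Khintchine's inequality.

\begin{lemma}\label{lem:signs}
For every $C\in\R^{m\times n}$, there are $\sigma\in\{\pm1\}^m$ and $\sigma'\in\{\pm1\}^n$ such that
\[
\sum_{i,j}\sigma_i\sigma'_jC_{ij}\ge\frac{1}{\sqrt{3\min\{m,n\}}}\sum_{i,j}|C_{ij}| .
\]
\end{lemma}

\begin{proof}
By symmetry, assume that $m\le n$. Let $\sigma$ be uniformly random, and put $X_j=\sum_i\sigma_iC_{ij}$. Expanding the fourth power gives $\E X_j^4\le3(\E X_j^2)^2$, and H\"older's inequality gives $\E X_j^2\le(\E|X_j|)^{2/3}(\E X_j^4)^{1/3}$. Hence
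\[
\E|X_j|\ge\Big(\frac13\sum_iC_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt{3m}}\sum_i|C_{ij}| .
\]
Fix a $\sigma$ for which $\sum_j|X_j|$ is at least its mean, and choose $\sigma'_j$ so that $\sigma'_jX_j=|X_j|$.
\end{proof}

\end{document}
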